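\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}

\title{The phase transition of basis pursuit\\ for random sparse Wigner-D expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of an $s$-sparse expansion in $N$ Wigner-D functions with random support and random signs, the signal model used in phase transition experiments. Known guarantees ask for about $N^{1/6}s$ independent samples. We show that for $1\ll s\le N^{1/6}/\log^{30}N$ basis pursuit has a sharp threshold at $(1.170\ldots/\kappa)\,N^{1/12}\sqrt s$ samples. The number $\kappa\le1$ is determined by the sampling measure through a variational problem. In particular, the measure $|\tan\theta|^{1/3}\dd\theta\,\dd\phi\,\dd\chi$ is strictly better than the product measure, but only by a constant factor. We also show that the power of $N$ disappears if the points are drawn in close pairs: $s\log^5N$ pairs suffice.
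\end{abstract}

\section{Introduction}
Suppose that a function has only $s$ non-zero coefficients in an orthonormal system of size $N$. If the system is bounded by $K$, basis pursuit (BP) recovers the function from $K^2s$ random samples, up to logarithmic factors \cite{FR}. Orthogonal polynomials and spherical harmonics have high peaks, and for them $K$ is reduced by changing the sampling measure and preconditioning \cite{RW,BDWZ}.

Bangun, Behboodi and Mathar \cite{BBM} carried this out for Wigner-D functions on $\mathrm{SO}(3)$. From an inequality of Haagerup and Schlichtkrull \cite{HS} they deduced that $CN^{1/6}s\log^3(s)\log(N)$ samples from the product measure $\dd\theta\,\dd\phi\,\dd\chi$ recover all $s$-sparse expansions. Deterministic patterns and restricted domains were studied later in \cite{BBM2,VYW}. The paper \cite{BBM} also reports an experiment with uniformly random supports and Gaussian coefficients. There the measure $|\tan\theta|^{1/3}\dd\theta\,\dd\phi\,\dd\chi$ does better than the product measure, which is read as evidence that it lowers the exponent from $1/6$ to $1/9$.

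We ask what the threshold in this experiment is for large $N$, and how it depends on the sampling measure. The available theory does not answer this. For a fixed signal, the theorem of Cand\`es and Plan \cite{CP} improves only the logarithms, giving $CN^{1/6}s\log N$. Results for random supports assume normalized incoherent columns \cite{Tropp} or uniformly small entries \cite{Chen}, and the thresholds of Donoho and Tanner \cite{DT} concern Gaussian matrices. The closest work is that of Lecu\'e and Mendelson \cite{LM}. They construct matrices with independent heavy-tailed entries on which BP fails, because spiky columns reproduce the data at a small $\ell_1$ cost.

In this work we show that this mechanism occurs for Wigner-D functions and that, for $s$ below $N^{1/6}$, it determines the threshold exactly. The threshold has order $N^{1/12}\sqrt s$, and the measure affects only its constant. We then show that the obstruction comes from the independence of the samples, since the same decoder needs only $s\log^5N$ pairs of nearby points.

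Section \ref{sec:back} collects definitions and tools, and Section \ref{sec:main} states the results. Section \ref{sec:num} compares three sampling measures. All proofs are in the appendix.

\subsection{Notation}
A rotation is written $\xi=(\theta,\phi,\chi)$ in Euler angles, and $x=\cos\theta$. Integrals, inner products and norms of functions refer to the Haar probability measure $\dd\xi$ unless another measure is shown. Under it, $x$ is uniform on $[-1,1]$. We put $L=\log N$ and $p=\lceil L\rceil$. Limits are taken as $N\to\infty$, and ``w.h.p.'' means with probability tending to one. The symbols $o_P$ and $O_P$ denote bounds in probability. Constants $c,C>0$ may depend on quantities declared fixed, but not on $N$ or $s$.

\section{Definitions and Background}\label{sec:back}
\subsection{Wigner-D Functions}
Let $\mathcal J$ be the set of integer triples $j=(l,k,n)$ with $|k|,|n|\le l<B$. It has $N=B(4B^2-1)/3$ elements. We call $\omega_j=(k,n)$ the frequency of $j$.

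\begin{definition}
With $\mathrm d_l^{k,n}$ the Wigner-d function, the normalized Wigner-D functions are
\[
\psi_j(\xi)=y_j(x)\,e^{-\ii(k\phi+n\chi)},\qquad y_j=\sqrt{2l+1}\;\mathrm d_l^{k,n}.
\]
\end{definition}

They are orthonormal, and they equal $\sqrt{8\pi^2}$ times the functions in \cite{BBM}. We use the following classical facts \cite{VMK}. The matrix $(\mathrm d_l^{k,n}(x))_{k,n}$ is orthogonal, so $|\mathrm d_l^{k,n}|\le1$ and $\sum_jy_j^2=N$. For fixed $(k,n)$, writing $y_l$ for $y_j$,
\begin{gather}
\big((1-x^2)y_l'\big)'-\frac{k^2+n^2-2knx}{1-x^2}\,y_l=-l(l+1)y_l,\label{ode}\\
xy_l=c_{l+1}y_{l+1}+\frac{kn}{l(l+1)}y_l+c_ly_{l-1},\qquad c_l=\frac{\sqrt{(l^2-k^2)(l^2-n^2)}}{l\sqrt{4l^2-1}}.\label{rec}
\end{gather}
For $k=l$ the function has constant sign and its square is a binomial probability:
\begin{equation}\label{binom}
\mathrm d_l^{l,n}(x)^2=\binom{2l}{l+n}\Big(\frac{1+x}2\Big)^{l+n}\Big(\frac{1-x}2\Big)^{l-n}.
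\end{equation}
With $\Lambda=l(l+1)$, put
\[
x_j=\frac{kn}\Lambda,\qquad r_j=\sqrt{\Big(1-\frac{k^2}\Lambda\Big)\Big(1-\frac{n^2}\Lambda\Big)},\qquad (a_j,b_j)=\Big(\frac kl,\frac nl\Big),\qquad K=\sqrt2\,\Big(\frac B\pi\Big)^{1/4}.
\]
For $l=0$ we take $r_j=1$ and $x_j=a_j=b_j=0$. The function $y_j$ oscillates on $[x_j-r_j,x_j+r_j]$.

\begin{lemma}[Bounds for Wigner-d functions]\label{bounds}
Uniformly in $j\in\mathcal J$ and $x$:
\begin{enumerate}
\item[(a)] $y_j^2\le C|r_j^2-(x-x_j)^2|^{-1/2}$;
\item[(b)] $\sin\theta\,y_j^2\le C\min\{(l+1)^{1/2},\,((l+1)\sin\theta/r_j)^{1/3}\}$;
\item[(c)] $(1-x^2)|y_j'|\le C(l+1)\sqrt{r_j}$;
\item[(d)] $\sin\theta\,y_j^2\le(1+o(1))K^2$ if $\sin\theta\ge B^{-1/4}$;
\item[(e)] $N^{-1}\sum_jy_j^2\one\{|y_j|>M\}\le C(M^{-2}+B^{-1/2})/\sin\theta$ for $M\ge1$.
\end{enumerate}
\end{lemma}

Bounds of the types (a) and (b) are known. Krasikov \cite{Kr} proved a version of (a) in the oscillatory region, the first bound in (b) is that of \cite{HS}, and the second is close to results in \cite{Kr,BL}. The appendix proves the forms we need.

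The averages of $y_j^2$ have a geometric limit. Let $e_0,e_1,e_2$ be independent uniform unit vectors in $\mathbb R^3$, and put $a=e_0\cdot e_1$, $b=e_0\cdot e_2$, $x=e_1\cdot e_2$. These variables are pairwise independent and uniform on $[-1,1]$. Define the mutually adjoint operators
\[
Tq(a,b)=\E[q(x)\mid a,b],\qquad T^*U(x)=\E[U(a,b)\mid x].
\]
Both preserve continuity. For Legendre polynomials, the addition theorem gives
\begin{equation}\label{leg}
TP_\nu=P_\nu(a)P_\nu(b),\qquad T^*[P_\nu(a)P_{\nu'}(b)]=\delta_{\nu\nu'}\frac{P_\nu(x)}{2\nu+1}.
\end{equation}

\begin{lemma}[Classical limit]\label{limit}
Let $q$ and $U$ be continuous. Then $\int qy_j^2=Tq(a_j,b_j)+o(1)$ as $l\to\infty$, uniformly in $k,n$. Moreover $N^{-1}\sum_jU(a_j,b_j)y_j(x)^2\to T^*U(x)$ uniformly in $x$.
\end{lemma}

\subsection{Sparse Recovery for Random Signals}
\begin{definition}
A \emph{random $s$-sparse signal} is a vector $\mathbf g\in\mathbb R^{\mathcal J}$ whose support $S$ is uniform among sets of size $s$ and whose signs $\epsilon_t$, $t\in S$, are independent and uniform given $S$. The magnitudes are arbitrary. For points $\xi_1,\dots,\xi_m$ independent of $\mathbf g$, let $\mathbf A=(\psi_j(\xi_i))$. We say that \emph{BP succeeds} if $\mathbf g$ is the unique minimizer of $\|\mathbf z\|_1$ among $\mathbf z\in\mathbb C^{\mathcal J}$ with $\mathbf{Az}=\mathbf{Ag}$.
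\end{definition}

Adding samples preserves success. The standard way to prove success is the following.

\begin{theorem}[Dual certificate {\cite[Theorem 4.26]{FR}}]\label{cert}
BP succeeds if the columns of $\mathbf A$ in $S$ are linearly independent and some $\mathbf v=\mathbf A^*\mathbf h$ satisfies $v_t=\epsilon_t$ on $S$ and $|v_j|<1$ off $S$.
\end{theorem}

We also use the inequalities of Rosenthal (in the form of \cite{Pin}), von Bahr--Esseen \cite{vBE} and Bonami \cite{OD}. For independent centered $X_i$, $\gamma\ge2$ and $1\le\gamma'\le2$, they read
\begin{gather}
\Big\|\sum X_i\Big\|_{L^\gamma(\PP)}\le C\sqrt\gamma\Big(\sum\E|X_i|^2\Big)^{1/2}+C\gamma\Big(\sum\E|X_i|^\gamma\Big)^{1/\gamma},\label{ros}\\
\E\Big|\sum X_i\Big|^{\gamma'}\le2\sum\E|X_i|^{\gamma'},\qquad
\Big\|\sum_{I\subset S}z_I\prod_{t\in I}\epsilon_t\Big\|_{L^\gamma(\PP)}^2\le\sum_{I\subset S}\gamma^{|I|}|z_I|^2.\label{mom}
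\end{gather}
We apply \eqref{ros} with $\gamma=p$. A maximum over $N$ variables then costs only a factor $N^{1/p}\le e$.

\section{Main Results}\label{sec:main}
Let the samples be independent with law $\rho(x)\,\dd\xi$, where $\rho$ is a fixed probability density, and put $W=\rho\sqrt{\sin\theta}$. We call $\rho$ \emph{admissible} if $W$ is continuous from $[-1,1]$ to $(0,\infty]$. Both measures of \cite{BBM} are admissible. Define
\begin{equation}\label{kappa}
\kappa=\inf\big\{\E[W\sigma_u]:\ u\ge0\text{ continuous on }[-1,1]^2,\ \E u=1\big\},\qquad \sigma_u=\sqrt{T^*(u^2)}.
\end{equation}
The inequality $\sigma_u\ge T^*u$ and the choice $u=1$ give
\begin{equation}\label{easy}
\inf W\le\kappa\le\E W\le1.
\end{equation}

\begin{theorem}[Phase transition]\label{main}
Let $\rho$ be admissible, fix $0<\beta<1$, and let $s\to\infty$ with $s\le N^{1/6}/\log^{30}N$. Put
\[
m_*=\frac{2K\sqrt s}{\sqrt\pi\,\kappa}\sim\frac{2\sqrt2}{\pi^{3/4}\kappa}\Big(\frac{3N}4\Big)^{1/12}\sqrt s .
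\]
For a random $s$-sparse signal the following holds.
\begin{enumerate}
\item[(a)] If $m\le(1-\beta)m_*$, then BP fails w.h.p.
\item[(b)] If $m\ge(1+\beta)m_*$, then BP succeeds w.h.p.
\end{enumerate}
With $\kappa$ replaced by $1$, part (a) holds for every density $\rho(x)$, admissible or not.
\end{theorem}

The formula can be read as follows. At every elevation, some basis function has a narrow peak of height $K/\sqrt{\sin\theta}$. The samples of a function $f$ can therefore be fitted one at a time, at an $\ell_1$ cost of about $(m/K)\int W|f|$. Take $f=\sum_{t\in S}\epsilon_tu(a_t,b_t)\psi_t$. Its values are nearly complex Gaussian with variance $s\sigma_u^2$, so the cost is $(m/K)(\sqrt{\pi s}/2)\E[W\sigma_u]$. BP fails once this is less than $s$. Most of the work is in part (b), which says that there is no cheaper competitor.

For larger $s$ the peaks no longer affect the order of the threshold.

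\begin{proposition}[Larger sparsity]\label{large}
For the product measure and any $1\le s\le N$, BP succeeds w.h.p.\ on a random $s$-sparse signal if $m\ge(s+N^{1/6})\log^5N$.
\end{proposition}

Success requires $m\ge s$. Hence, for the product measure and any $s\to\infty$, the threshold is $s+N^{1/12}\sqrt s$ up to logarithmic factors.

By Theorem \ref{main}(a), no density $\rho$ removes the factor $N^{1/12}$. Dependent samples do remove it.

\begin{theorem}[Sampling in pairs]\label{pairs}
Let $1\le s=o(N^{1/3})$ and $m\ge s\log^5N$. Draw $\xi_1,\dots,\xi_m$ independently from Haar measure, and sample at the $2m$ points $(\theta_i^\pm,\phi_i,\chi_i)$ given by
\[
\tan(\theta_i^\pm/2)=e^{\pm1/(2B)}\tan(\theta_i/2).
\]
Then BP succeeds w.h.p.\ on a random $s$-sparse signal.
\end{theorem}

The reason is that a Wigner-d function is large only where it oscillates slowly, so a weighted difference across a pair is uniformly bounded. Derivative data have been used before in $\ell_1$ recovery, for example in \cite{PHD}. Here only point values are measured, and the differences appear only in the proof.

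\section{Numerical Example}\label{sec:num}
We now estimate $\kappa$ for the two measures of \cite{BBM} and for a third one, for which $W$ is constant.

\begin{proposition}\label{values}
With $\phi$ and $\chi$ uniform, the following bounds hold.
\[
\begin{array}{c|c|c}
\text{law of $\theta$, unnormalized}&W&\kappa\\ \hline
\dd\theta&(2/\pi)(\sin\theta)^{-1/2}&0.636\le\kappa\le0.763\\
|\tan\theta|^{1/3}\dd\theta&(\sqrt3/\pi)(\sin\theta)^{-1/6}|\cos\theta|^{-1/3}&0.780\le\kappa\le0.861\\
\sqrt{\sin\theta}\,\dd\theta&2/\mathrm B(3/4,1/2)&\kappa=W=0.8346\ldots
\end{array}
\]
Here $\mathrm B$ is the beta function.
\end{proposition}

In the range of Theorem \ref{main}, the threshold for the tangent measure is thus between $0.73$ and $0.98$ times that for the product measure. For the third measure the threshold is asymptotic to $1.40\ldots N^{1/12}\sqrt s$.

\section{Conclusion and Discussion}
For random sparse Wigner-D expansions we have located the phase transition of BP, including its constant. The two measures of \cite{BBM} are ranked as in the experiment there. However, they share the exponent $1/12$, so this ranking is not evidence for a change of exponent. Pairing the samples gains a power of $N$, which no change of density can do.

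The results are asymptotic and concern noiseless data. We have not optimized the logarithms, and the proofs give no quantitative information at the bandwidth $B=5$ used in \cite{BBM}. We have not determined the measure that maximizes $\kappa$, or the sharp threshold for $s$ of order $N^{1/6}$ and above.

\appendix
\section{Appendix}
\subsection{Proof of Lemma \ref{bounds}}
We may assume $l\ge1$. Write $d=\mathrm d_l^{k,n}$, $r=r_j$ and $x=\tanh\tau$, and let a dot denote $\dd/\dd\tau$. Equation \eqref{ode} becomes $\ddot d+Rd=0$, where
\begin{equation}\label{R}
R=\Lambda\big(r^2-(x-x_j)^2\big)=(\Lambda-k^2)\sin^2\theta-(n-kx)^2 .
\end{equation}
Since $R(\pm1)\le0$, both roots of $R$ lie in $[-1,1]$. The energy $E=\dot d^2+Rd^2$ vanishes at $x=\pm1$, as do $\dot d$ and $d\dot d$. Also $\dd E/\dd x=-2\Lambda(x-x_j)d^2$. So $E$ is non-negative, increases up to $x_j$, and then decreases.

Using $(l+1)^2-k^2\le3(\Lambda-k^2)$, we get from \eqref{rec} that $\|(x-x_j)y_j\|_2^2=c_l^2+c_{l+1}^2\le4r^2$. Hence
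\begin{equation}\label{Emax}
E(x_j)=\Lambda\int_{-1}^1|x-x_j|d^2\,\dd x\le\frac{4\Lambda r}{2l+1}\le2\sqrt\Lambda\,r=2\sqrt{R(x_j)}.
\end{equation}
At the maximum of $|\dot d|$ we have $Rd=0$, so there $\dot d^2=E\le2\sqrt\Lambda r$. This proves (c).

\emph{Part (a).} We prove the stronger bound
\begin{equation}\label{key}
\sqrt{|R|}\,d^2+|d\dot d|\le C.
\end{equation}
By symmetry, consider $x\ge x_j$. Where $R>0$, both linear factors of $R$ are log-concave in $\tau$. Thus $R^{-1/2}$ is convex, and $w=(R^{-1/2})^{\displaystyle\cdot}$ increases from $0$ to $\infty$. Let $\tau_1$ be the point where $w=1$.

The function $I=R^{-1/2}E-wd\dot d$ satisfies $\dot I=-\dot w\,d\dot d$. Up to $\tau_1$ we have $I\ge\frac12R^{-1/2}E\ge|d\dot d|$. Gronwall's inequality and \eqref{Emax} give $I\le2e$, which proves \eqref{key} up to $\tau_1$.

Beyond $\tau_1$ put $R_1=R(\tau_1)$ and $v=\sqrt{R_1}(\tau-\tau_1)$. As long as $R>0$, log-concavity gives $R\le R_1e^{-2v}$. Also $\dot d^2\le E\le C\sqrt{R_1}$, so $|d|\le CR_1^{-1/4}(1+v)$. It follows that $\sqrt R\,d^2\le C$ there, and that $\int_{\tau_1}^\infty R_+d^2\,\dd\tau\le C$. Now $(d\dot d)^{\displaystyle\cdot}\ge-R_+d^2$, and $d\dot d$ is bounded at $\tau_1$ and vanishes at infinity. Therefore $|d\dot d|\le C$ on $[\tau_1,\infty)$. Finally, where $R\le0$, the inequality $E\ge0$ gives $\sqrt{|R|}d^2\le|d\dot d|$.

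\emph{Part (b).} Let $A=d^2\le1$ at a given point. By \eqref{key}, $d^2$ is $C$-Lipschitz in $\tau$. So $d^2\ge A/2$, and hence $|R|\le CA^{-2}$, on an $x$-interval of length $h\ge cA\sin^2\theta$. On any interval of length $h$ we have $\max|R|\ge c\Lambda h(h+r)$. Thus $A^4\Lambda\sin^4\theta\le C$ and $A^3\Lambda r\sin^2\theta\le C$, which are the two claims.

\emph{Part (d).} Suppose that along a sequence $\sin\theta_0\ge B^{-1/4}$ and $\sin\theta_0\,y_j(\cos\theta_0)^2\ge(1+\delta)K^2$. By (b), $l\ge cB$, so $\lambda=\sqrt l\sin\theta_0\to\infty$. Put $z(v)=\sqrt\lambda\,d(\tau_0+v/\lambda)$. Then $z^2$ is $C$-Lipschitz, $z''+\lambda^{-2}Rz=0$, and
\[
(1+\delta-o(1))\pi^{-1/2}\le z(0)^2\le C.
\]
The variable $\tilde v=(x-\cos\theta_0)\sqrt l/\sin\theta_0$ tends to $v$ locally in $C^1$, and $\int z^2\dd\tilde v\le1$. The coefficient $\lambda^{-2}R$ is a quadratic in $\tilde v$ whose leading coefficient tends to $-1$. By \eqref{key} its modulus is at most $Cz^{-4}$, so it is bounded on a fixed neighborhood of $0$.

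A subsequence of $z$ therefore converges locally to a solution of $z''+(e-(v-v_0)^2)z=0$, for some real numbers $e$ and $v_0$, with $L^2(\mathbb R)$ norm at most one. This is a multiple of a translated Hermite function. Normalized Hermite functions are bounded by $\pi^{-1/4}$ \cite{Ind}, a contradiction.

\emph{Part (e).} Fix $l,k,x$ and put $\varrho=\sin\theta\sqrt{\Lambda-k^2}$. Let $h_n$ be the distance from $n$ to $\{kx\pm\varrho\}$. By \eqref{R} and \eqref{key}, $d^2\le C(\varrho h_n)^{-1/2}$. So $|y_j|>M$ forces $h_n\le Cl^2/(M^4\varrho)$, and the sum of $d^2$ over such $n$ with $h_n\ge1$ is at most $Cl/(M^2\varrho)$. At most four $n$ have $h_n<1$, and by (b) each contributes at most $C/(\sqrt l\sin\theta)$. Now average over $k$, using $\sum_k(\Lambda-k^2)^{-1/2}\le C$, and then over $l$ with weights $(2l+1)^2/N$. \qed

\subsection{Proof of Lemma \ref{limit}}
Let $p_\nu$ be the orthonormal polynomials of the uniform probability on $\{-l,\dots,l\}$. The Clebsch--Gordan series takes the form \cite{Meck}
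\[
y_j(x)^2=\sum_{\nu=0}^{2l}p_\nu(k)p_\nu(n)P_\nu(x).
\]
For fixed $\nu$, convergence of moments gives $p_\nu(la)\to\sqrt{2\nu+1}P_\nu(a)$ uniformly on $[-1,1]$. With \eqref{leg}, this proves the claims for $q=P_\nu$ and $U=P_\nu(a)P_{\nu'}(b)$. All the expressions involved are averages of $q$ or $U$, so polynomial approximation gives the general case. \qed

\subsection{Auxiliary Lemmas}
Except in Proposition \ref{large}, we may draw the elements of $S$ independently, since w.h.p.\ they are distinct. The bound $1-k^2/\Lambda\ge1-|k|/(l+1)$ shows that a uniform index $j$ satisfies
\begin{equation}\label{rmom}
r_j\ge\frac1{l+1},\qquad \E[r_j^{-1.9}\mid l]\le C,\qquad \E[r_j^{-2}\mid l]\le CL^2.
\end{equation}

In the next two lemmas $s$ is as in Theorem \ref{main}. Fix a continuous $u>0$ and $0<\delta<1/4$. Put $u_t=u(a_t,b_t)$ and $M=s^{0.15}$. Let $\Omega$ be the set of $\xi$ at which $\sin\theta\ge s^{-0.28}$ and
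\begin{equation}\label{Omega}
\sum_{t\in S}y_t^2\le2s,\qquad \Big|\frac1s\sum_{t\in S}u_t^2y_t^2-\sigma_u^2\Big|\le\delta\sigma_u^2,\qquad \sum_{t\in S}y_t^2\one\{|y_t|>M\}\le s^{0.99}.
\end{equation}
Membership in $\Omega$ depends only on $x$.

\begin{lemma}[Typical supports]\label{supp}
W.h.p.\ the following holds.
\begin{enumerate}
\item[(i)] Every $t\in S$ has degree $l_t\ge B^{0.8}$ and $r_t\ge s^{-0.55}$.
\item[(ii)] There is no integer relation $\sum\nu_t\omega_t=0$ with $0<\sum|\nu_t|\le4$. Every vector has at most $24$ unordered representations $\pm\omega_{t_1}\pm\omega_{t_2}\pm\omega_{t_3}$ with distinct indices.
\item[(iii)] $\Omega^c$ has measure at most $Cs^{-0.56}$, and $\max_{t\in S}\int_{\Omega^c}y_t^2=o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{rmom}, (i) fails with probability at most $Cs(B^{-0.6}+s^{-1.045})$.

Each frequency has probability at most $B/N\le B^{-2}$. So a short relation exists with probability $O(s^4B^{-2})=o(1)$. Five disjoint signed triples with equal sums exist with probability $O(s^{15}B^{-8})=o(1)$. Outside these events, two representations of one vector that share a signed term coincide. A maximal disjoint family of its representations uses at most $12$ indices, so there are at most $24$ in all.

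For (iii), Lemma \ref{bounds}(a) gives $\int|y_j|^{3.8}\le Cr_j^{-0.9}$. Let $X$ be any of the three sums in \eqref{Omega}, normalized by $s$. By \eqref{mom} and \eqref{rmom}, $\E\int|X-\E X|^{1.9}\le Cs^{-0.9}$. So w.h.p.\ $|X-\E X|\le s^{-0.02}$ outside a set of measure $s^{-0.6}$. The first two means are $1$ and $\sigma_u^2+o(1)$, by Lemma \ref{limit}. By Lemma \ref{bounds}(e), the third is at most $Cs^{-0.02}$ when $\sin\theta\ge s^{-0.28}$. This bounds the measure $|\Omega^c|$. Finally, Lemma \ref{bounds}(a) gives $\int_{\Omega^c}y_t^2\le C\sqrt{|\Omega^c|/r_t}=o(1)$.
\end{proof}

The next lemma replaces a random sum by a bounded function with almost the same coefficients. It uses the imaginary Riesz products of Salem and Zygmund \cite{SZ}. The constants in (a) and (b) are reciprocal, and this is why the threshold is sharp.

\begin{lemma}[Flattening]\label{flat}
Fix $S$ as in Lemma \ref{supp} and numbers $u_t'=(1+o(1))u_t$, uniformly in $t$. Put $f=s^{-1/2}\sum_{t\in S}\epsilon_tu_t'\psi_t$.
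\begin{enumerate}
\item[(a)] $\E_\epsilon|f|\le(1+2\delta)\frac{\sqrt\pi}2\sigma_u$ outside a set of measure $o(1)$.
\item[(b)] W.h.p.\ there is a function $G$ vanishing off $\Omega$, with $|G|\le(1+4\delta)\frac2{\sqrt\pi}\sigma_u$, such that the projection of $G-f\one_\Omega$ onto any $s$ frequencies in $(\phi,\chi)$ has $L^2$ norm $o(s^{-1/2})$, uniformly.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $x$ in $\Omega$ and write $\zeta=(\phi,\chi)$. Let $f_2$ collect the terms of $f$ with $|y_t(x)|>M$. Then
\[
f=\sigma f_1+f_2,\qquad f_1=\sum_t\epsilon_t\alpha_te^{-\ii\omega_t\cdot\zeta},\qquad \sum_t\alpha_t^2=1,
\]
where $c\le\sigma\le(1+\delta)\sigma_u$, the $\alpha_t$ are real with $|\alpha_t|\le\eta=Cs^{-0.35}$, and $\E_\epsilon|f_2|^2\le Cs^{-0.01}$.

Call $\zeta$ good if $|\sum\alpha_t^2e^{2\ii\omega_t\cdot\zeta}|\le s^{-0.05}$. By Lemma \ref{supp}(ii), the fourth moment of this sum over $\zeta$ is at most $2\eta^4$. So the other points have measure $O(s^{-1.2})$. Uniformly at good points, $f_1$ tends in law to a standard complex Gaussian by Lindeberg's theorem. Such a Gaussian has mean modulus $\sqrt\pi/2$, which proves (a).

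For (b), let $Z$ be a centered real Gaussian of variance $1/2$. Take a Fej\'er mean $\Phi(v)=\sum_\lambda\gamma_\lambda\sin(\lambda v)$ of a square wave of long period, such that $|\Phi|\le1$ and
\[
\gamma:=\sum_\lambda\gamma_\lambda\lambda e^{-\lambda^2/4}=\E\Phi'(Z)=2\E[Z\Phi(Z)]\ge\frac2{(1+\delta)\sqrt\pi}.
\]
This finite sum depends only on $\delta$. With $z_t=\alpha_t\cos(\omega_t\cdot\zeta+\vartheta)$, define
\[
Q_\vartheta=\frac1\gamma\sum_\lambda\gamma_\lambda e^{-\lambda^2/4}\operatorname{Im}\prod_t(1+\ii\lambda\epsilon_tz_t),\qquad Q=\frac1\pi\int_0^{2\pi}e^{\ii\vartheta}Q_\vartheta\,\dd\vartheta .
\]
The product equals $\exp(\ii\lambda\sum\epsilon_tz_t+\frac12\lambda^2\sum z_t^2+O(\eta))$, so $|Q|\le C$ everywhere. At good points $\sum z_t^2=\frac12+o(1)$, and hence $Q_\vartheta=\gamma^{-1}\Phi(\sum\epsilon_tz_t)+o(1)$. Since $Q_\vartheta$ is real, at these points
\[
|Q|\le\frac4{\pi\gamma}+o(1)\le(1+\delta)\frac2{\sqrt\pi}+o(1).
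\]

The part of $Q$ that is linear in the signs is exactly $f_1$, and the rest has degree at least three. Let $X_\omega$ be the Fourier coefficient in $\zeta$ of $Q-f_1$. With independent uniform signs $\pm$, put
\[
\pi_h(\omega)=\sum_{|I|=h}\Big(\prod_{t\in I}\alpha_t^2\Big)\,\PP\Big(\sum_{t\in I}\pm\omega_t=\omega\Big).
\]
The Fourier coefficient of $\prod_{t\in I}z_t$ has modulus at most $\prod_{t\in I}|\alpha_t|$ times the probability shown. Bonami's inequality therefore gives $\|X_\omega\|^2_{L^{100}(\PP)}\le\sum_{h\ge3}C^h\pi_h(\omega)$.

Clearly $\sum_\omega\pi_h(\omega)\le1/h!$. Also $\pi_h(\omega)\le C\eta^6/h!$. To see this, sum over ordered $h$-tuples and fix the last $h-3$ indices and signs. Lemma \ref{supp}(ii) then leaves boundedly many choices for the first three. Consequently $\sum_\omega\E|X_\omega|^{100}\le C\eta^{6\cdot49}$. Integrating in $x$ and using Jensen's inequality, we get
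\[
\max_\omega\|X_\omega\|_{L^2(\Omega)}=O_P(\eta^{2.94})=o_P(1/s).
\]
So the projection of $\sigma(Q-f_1)\one_\Omega$ onto any $s$ frequencies has norm $o_P(s^{-1/2})$.

On $\Omega$ put $G=\sigma Q\,\one\{\zeta\text{ good}\}+f_2\one\{|f_2|\le\delta\sigma_u\}$. It has the stated bound. The first truncation costs $O(s^{-0.6})$ in $L^2$. The second has expected squared norm at most $Cs\exp(-cs^{0.01})$, by Hoeffding's inequality and $|f_2|\le C\sqrt s$.
\end{proof}

\begin{lemma}[Dual form of $\kappa$]\label{dual}
Let $\rho$ be admissible and $\delta>0$. There are a truncation $W_0=\min\{W,M_0\}$ and a polynomial $q>0$ on $[-1,1]$ such that $u=1/Tq$ satisfies $q\sigma_u\le(1+2\delta)W_0/\kappa$ everywhere.
\end{lemma}
\begin{proof}
Constants here do not depend on $M_0\ge1$. For continuous $\sigma>0$ define $\mathcal F\sigma=\kappa\sigma_u$, where $u=1/T(W_0/\sigma)$. This map is monotone and homogeneous of degree one. Jensen's inequality gives $(\mathcal F\sigma)^2\le CT^*T(\sigma^2)$.

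Let $f_i=\mathcal F^i1$, so that $f_i\le C^i$. Put $u^{(i)}=1/T(W_0/f_i)$ and $I_i=\E[W_0f_i]$. By Cauchy--Schwarz and \eqref{kappa},
\[
\frac{I_{i+1}^2}{I_i}\le\E\Big[\frac{W_0}{f_i}f_{i+1}^2\Big]=\kappa^2\E u^{(i)}\le\E[Wf_{i+1}]\le I_{i+1}+C^{i+1}\|W-W_0\|_1 .
\]
Also $I_0\le1$. Thus, given $i_0$, a large $M_0$ ensures $I_i\le2$, and so $\|f_i\|_1\le C$, for all $i\le i_0$.

By \eqref{leg}, $(T^*T)^2P_\nu=(2\nu+1)^{-2}P_\nu$, so $(T^*T)^2$ is bounded from $L^2$ to $L^\infty$. Hence
\[
\|f_{i+2}\|_\infty\le C\|f_i\|_4\le C\|f_i\|_\infty^{3/4}.
\]
It follows that $f_i\le C_0$ for $i\le i_0$, with $C_0$ independent of $i_0$. Choose $i_0\ge1$ with $(1+\delta)^{i_0}\ge C_0$, and then choose $M_0$. The function $\sigma=\min_{0\le i<i_0}(1+\delta)^{-i}f_i$ satisfies $\mathcal F\sigma\le(1+\delta)\sigma$ by monotonicity. So $q=W_0/\sigma$ has the required property with $1+\delta$. Finally, approximate $q$ uniformly by a polynomial.
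\end{proof}

The last lemma is a version of the golfing scheme of Gross \cite{Gross}; see also \cite{CP}. Norms and inner products in it refer to a probability measure $\mu$.

\begin{lemma}[Golfing]\label{golf}
Let $\xi_1,\dots,\xi_m$ be independent with law $\rho\mu$, where $\rho\ge c$. Let $\varphi_j$, $j\in\mathcal J$, be functions such that those with $j\in S$ are non-zero and orthogonal. Denote their span by $V$, and let $\varphi_j^\perp$ be the component of $\varphi_j$ orthogonal to $V$. Assume, for some $K'\ge1$ and a large constant $C_1$, that
\[
\sum_{t\in S}\frac{|\varphi_t|^2}{\|\varphi_t\|_2^2}\le D,\qquad \|\varphi_j^\perp\|_2\le C,\qquad|\varphi_j^\perp|\le\min\{K'\rho,N^2\},\qquad C_1DL^2\le m\le N^2 .
\]
Let $F\in V$. W.h.p.\ no non-zero element of $V$ vanishes at all samples, and there is a vector $v_j=\sum_ih_i\overline{\varphi_j(\xi_i)}$ with $v_t=\ip F{\varphi_t}$ on $S$ and
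\[
\max_j|v_j-\ip F{\varphi_j}|=O_P\Big(\|F\|_p\Big(\frac L{\sqrt m}+\frac{K'L^2}m\Big)\Big).
\]
If $\rho=1$, this maximum is also $O_P(K'\|F\|_2L/\sqrt m)$.
\end{lemma}
\begin{proof}
Form $20p$ disjoint batches of size $m'=\lfloor m/(20p)\rfloor$. Let $\ip FG_\nu$ be the mean of $F\overline G/\rho$ over batch $\nu$. For $|G|\le N^2$, inequality \eqref{ros} gives
\begin{equation}\label{batch}
\|\ip FG_\nu-\ip FG\|_{L^p(\PP)}\le C\sqrt{L/m'}\,\|FG\|_2+C(L/m')\|F\|_p\max\{1,\|G/\rho\|_\infty\}.
\end{equation}
By H\"older's inequality, $\|FG\|_2\le C\|F\|_p\max\{1,\|G\|_2\}$.

Let $\mathcal K_\xi$ be the reproducing kernel of $V$, so that $|\mathcal K_\xi|\le D$ and $\|\mathcal K_\xi\|_2^2\le D$. Define $\mathcal E_\nu:V\to V$ by $\mathcal E_\nu F(\xi)=F(\xi)-\ip F{\mathcal K_\xi}_\nu$. By \eqref{batch} and Fubini's theorem, $\E\|\mathcal E_\nu F\|_p\le\frac12\|F\|_p$. A variance computation gives $\E\|\mathcal E_\nu F\|_2^2\le(CD/m')\|F\|_2^2\le\frac14\|F\|_2^2$.

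Put $F_0=F$, $F_\nu=\mathcal E_\nu F_{\nu-1}$, $\mathcal EF=F_{20p}$ and $v_j(F)=\sum_\nu\ip{F_{\nu-1}}{\varphi_j}_\nu$. For $G\in V$ we have $\ip{F_{\nu-1}}G_\nu=\ip{F_{\nu-1}-F_\nu}G$. Therefore
\[
v_j(F)-\ip{F-\mathcal EF}{\varphi_j}=\sum_\nu\ip{F_{\nu-1}}{\varphi_j^\perp}_\nu .
\]
This vanishes on $S$. Let $Z(F)$ be its largest modulus over $j$. Apply \eqref{batch} conditionally on the earlier batches and sum the geometric series. This bounds $\E Z(F)$ by a constant times the first quantity in the statement. If $\rho=1$, use instead $\|F\varphi_j^\perp\|_2\le K'\|F\|_2$ and $\|F\|_p\le\sqrt D\|F\|_2$, which give the second.

Finally $\E\|\mathcal E\|_{\rm HS}^2\le s4^{-20p}$, so w.h.p.\ $\|\mathcal E\|\le N^{-10}$. An element of $V$ vanishing at all samples is fixed by $\mathcal E$, hence zero. Take $\mathbf v=\mathbf v(F')$ with $F'=(\mathrm{Id}-\mathcal E)^{-1}F$. Since $Z$ is a seminorm, the additional error is at most $2N^{-10}\|F\|_2\sum_tZ(\varphi_t/\|\varphi_t\|_2)$. This is negligible by the same bounds.
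\end{proof}

\subsection{Proof of Theorem \ref{main}(a)}
We may take $m=\lfloor(1-\beta)m_*\rfloor$, so that $m^2L/B\to0$. Fix a small $\delta$ and a continuous $u>0$ with $\E u=1$ and $\E[W\sigma_u]\le(1+\delta)\kappa$. For the last statement of the theorem, take $u=1$ and read $\kappa$ as $1$. Put $f=s^{-1/2}\sum_t\epsilon_tu_t\psi_t$ and $\mathbf y=(f(\xi_i))$. Averaging over the signal gives $\E|f(\xi)|^2\le C$ for every $\xi$. Write $\|\mathbf w\|_*=\min\{\|\mathbf z\|_1:\mathbf{Az}=\mathbf w\}$.

\emph{Step 1: rough interpolation.} By \eqref{binom} and the binomial theorem,
\[
\frac1{2l+1}\sum_n\overline{\psi_{l,l,n}(\xi_i)}\,\psi_{l,l,n}(\xi)=w_i(\xi)^l .
\]
Here $|w_i|\le1$, $w_i(\xi_i)=1$, and $w_i$ is $e^{-\ii\phi}$ times a function of $(\theta,\chi)$. The coefficients on the left have $\ell_1$ norm at most $Cl^{-1/4}$. Indeed, the law \eqref{binom} has variance at most $l/2$, so Cauchy--Schwarz with weights $1+(n-lx)^2/l$ gives $\sum_n|\mathrm d_l^{l,n}(x)|\le Cl^{1/4}$.

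Let $F_i$ be the average of $w_i^l$ over $B/2\le l<B$. The $L^1$ bound for the Dirichlet kernel gives $\E|F_i(\xi_{i'})|\le CL/B$ for $i'\ne i$. So w.h.p.\ $\sum_{i\ne i'}|F_i(\xi_{i'})|\le1/2$. A Neumann series then gives
\begin{equation}\label{rough}
\|\mathbf w\|_*\le C\|\mathbf w\|_1/K\qquad\text{for all }\mathbf w\in\mathbb C^m .
\end{equation}

\emph{Step 2: sharp interpolation.} Suppose $\sin\theta_i\ge1/L$. For $B-B/L\le l<B$ let $j=(l,l,\lfloor l\cos\theta_i\rfloor)$. By Stirling's formula in \eqref{binom}, both $|\psi_j(\xi_i)|$ and $\|\psi_j\|_\infty$ equal $(1+o(1))K/\sqrt{\sin\theta_i}$.

Let $\tilde F_i$ be the average of $\psi_j/\psi_j(\xi_i)$ over these $l$. Its terms are orthogonal in $\phi$, so $\E|\tilde F_i(\xi_{i'})|\le C\sqrt{L/B}$ for $i'\ne i$. Put $\tilde F_i=0$ if $\sin\theta_i<1/L$. The samples of $\sum_if(\xi_i)\tilde F_i$ differ from $\mathbf y$ by a vector of expected $\ell_1$ norm at most
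\[
Cm\,\PP(\sin\theta_1<1/L)+Cm^2\sqrt{L/B}=o(m).
\]
Correct this difference with \eqref{rough}. Then apply Chebyshev's inequality given the signal, to get
\[
\|\mathbf y\|_*\le\frac1K\sum_i\sqrt{\sin\theta_i}\,|f(\xi_i)|+o_P(m/K)=\frac mK\Big(\int W|f|+o_P(1)\Big).
\]

\emph{Step 3: the cost.} Given $S$, let $\mathcal G$ be the set where Lemma \ref{flat}(a) holds and $W\le s^{1/4}$. Since $W$ is integrable, Cauchy--Schwarz gives $\int_{\mathcal G^c}W|f|=o_P(1)$. The integral over $\mathcal G$ is a convex, $Cs^{-1/4}$-Lipschitz function of the signs. Its variance therefore tends to zero, by the Efron--Stein inequality. Hence, for small $\delta$, w.h.p.
\[
\|\mathbf y\|_*\le(1+4\delta)\frac{\sqrt\pi\,\kappa m}{2K}\le(1-\beta/2)\sqrt s .
\]
Let $\mathbf z$ attain $\|\mathbf y\|_*$. The coefficient vector $\mathbf f$ of $f$ has the signs of $\mathbf g$, and $\|\mathbf f\|_1=(1+o_P(1))\sqrt s$. For small $h>0$, the vector $\mathbf g-h\mathbf f+h\mathbf z$ is feasible. Its norm is at most $\|\mathbf g\|_1-h\|\mathbf f\|_1+h\|\mathbf z\|_1<\|\mathbf g\|_1$. \qed

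\subsection{Proof of Theorem \ref{main}(b)}
Fix $\delta=\beta/40$, and take $W_0,q,u$ from Lemma \ref{dual}. Condition on a support as in Lemma \ref{supp}. Put $\varphi_j=\psi_j\one_\Omega$. The $\varphi_t$, $t\in S$, are orthogonal with norms $1-o(1)$, and the reproducing kernel $\mathcal K_\xi$ of their span is bounded by $3s$. Note that $s/m_*\le CL^{-15}$.

\emph{Step 1: a certificate on the whole group.} By Lemmas \ref{limit} and \ref{supp}, $u_t'=1/\int_\Omega qy_t^2$ equals $(1+o(1))u_t$. Take $f$ and $G$ from Lemma \ref{flat}, and consider $\sqrt s\ip{qf\one_\Omega}{\psi_j}$. It equals $\epsilon_t$ for $j=t\in S$. It vanishes if $\omega_j$ is not a frequency of $S$. If $\omega_j=\omega_t$ and $j\ne t$, it equals $\epsilon_tu_t'\int qy_ty_j+o(1)$.

By \eqref{rec}, the last integral vanishes unless the two degrees differ by at most $\deg q$. In that case call $j$ a \emph{neighbor}. For a neighbor, Lemma \ref{limit} gives $\int qy_j^2=\int qy_t^2+o(1)$. With $q_0=\min q$, orthogonality and Cauchy--Schwarz give
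\[
u_t'\Big|\int qy_ty_j\Big|=u_t'\Big|\int(q-q_0)y_ty_j\Big|\le1-\frac{q_0}{\max q}+o(1).
\]
The errors $e_j=\sqrt s\ip{q(G-f\one_\Omega)}{\psi_j}$ satisfy $\max_j|e_j|=o(1)$ and $\sum_{t\in S}|e_t|^2=o(1)$. Put
\[
H=\sqrt s\,qG-\sum_{t\in S}e_t\varphi_t/\|\varphi_t\|_2^2 .
\]
The subtracted sum is $o(1)$ in $L^2$ and $o(\sqrt s)$ in $L^\infty$. So $H$ vanishes off $\Omega$ and satisfies
\begin{equation}\label{H}
|H|\le(1+8\delta)\frac{m_*W_0}K\le C\sqrt s,\qquad \ip H{\psi_t}=\epsilon_t\quad(t\in S).
\end{equation}
Moreover $|\ip H{\psi_j}|\le1-c$ for neighbors, and $\ip H{\psi_j}=o(1)$ uniformly for all other $j\notin S$. From now on the signs are fixed as well.

\emph{Step 2: sampling the certificate.} Reserve $\lfloor\beta m_*/4\rfloor$ samples for Step 3. Put $m_1=(1+\beta/2)m_*$ and $\rho_0=W_0/\sqrt{\sin\theta}$, so that $c\le\rho_0\le\rho$. Take a Poisson number of the other samples, with mean $m_1$, and keep each with probability $\rho_0/\rho$. W.h.p.\ enough samples are available. The result is a Poisson process of intensity $m_1\rho_0\,\dd\xi$.

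Let $\Delta=L^{13}/\sqrt B$. Call a point of the process \emph{isolated} if no other point has elevation within $\Delta$ of its own. The intensity of elevations is at most $Cm_*$, and $m_*\Delta\to0$. So a point at elevation $\theta$ is isolated with probability $\pi_0(\theta)=1-o(1)$, uniformly. Define
\[
\mathcal S(F)=\sum_{\xi\ \rm isolated}\frac{F(\xi)}{m_1\rho_0(\xi)\pi_0(\theta)} .
\]
The Mecke formula gives $\E\mathcal S(F)=\int F$. Cut $[0,\pi]$ into consecutive intervals of length $\Delta$, the last possibly shorter. Each contributes at most one term to $\mathcal S(F)$. Intervals whose numbers agree modulo $3$ contribute independently. Thus \eqref{ros} gives
\begin{equation}\label{pois}
\Big\|\mathcal S(F)-\int F\Big\|_{L^p(\PP)}\le C\sqrt{L/m_*}\,\|F\|_2+C(L/m_*)\|F/\rho_0\|_\infty .
\end{equation}

Put $v_j=\mathcal S(H\overline{\psi_j})$. This vector is in the range of $\mathbf A^*$. Let
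\[
Z_j=\{\xi\in\Omega:\sqrt{\sin\theta}\,|y_j|>K/L^2\}.
\]
For $F=H\overline{\psi_j}\one_{Z_j^c}$, the right side of \eqref{pois} is at most $C(\sqrt{sL/m_*}+1/L)$. So these parts deviate from their means by $o_P(1)$, simultaneously for all $j$.

At a point of $Z_j$, Lemma \ref{bounds}(b) and then Lemma \ref{bounds}(a) give
\[
r_j+|x-x_j|\le CL^{12}\sin\theta/\sqrt B .
\]
Elements of $S$ and neighbors have $r_j^2\ge B^{-0.55}-O(B^{-0.8})$, so $Z_j$ is empty for them. For the other indices we use $|\cos\theta-\cos\theta'|\ge c\sin\theta\,|\theta-\theta'|$. It shows that the elevations of $Z_j$ lie in an interval shorter than $\Delta$. Hence $\int_{Z_j}|H\psi_j|\le C\sqrt{s\Delta}=o(1)$, and $Z_j$ contains at most one isolated point. By \eqref{H} and Lemma \ref{bounds}(d), that point contributes at most
\[
(1+8\delta+o(1))\,m_*/m_1\le1-c
\]
to $|v_j|$. Altogether, w.h.p.,
\begin{equation}\label{almost}
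\max_{j\notin S}|v_j|\le1-c,\qquad\max_{t\in S}|v_t-\epsilon_t|=o(1).
\end{equation}

\emph{Step 3: exact values on the support.} Let $F=\sum_t(\epsilon_t-v_t)\varphi_t/\|\varphi_t\|_2^2$. Then $F(\xi)=\int H\overline{\mathcal K_\xi}-\mathcal S(H\overline{\mathcal K_\xi})$. By \eqref{pois} and Fubini's theorem,
\[
\E\|F\|_p\le C\sqrt s\,\big(\sqrt{sL/m_*}+sL/m_*\big)\le C\sqrt s\,L^{-7}.
\]
The projection of any $\varphi_j$ onto the span of the $\varphi_t$ is a bounded multiple of a single $\varphi_t$. So Lemma \ref{bounds}(b) and admissibility give $|\varphi_j^\perp|\le CK/\sqrt{\sin\theta}\le CK\rho$.

Apply Lemma \ref{golf} to the reserved samples, with $\mu$ the Haar measure, $D=3s$ and $K'=CK$. It gives $\mathbf v'$ in the range of $\mathbf A^*$ with $v_t'=\epsilon_t-v_t$ on $S$. Since $K/m_*\le C/\sqrt s$, it also gives $\max_j|v_j'-\ip F{\varphi_j}|=o_P(1)$. By \eqref{almost}, $\max_j|\ip F{\varphi_j}|=o(1)$. The lemma also shows that the columns in $S$ are independent. So Theorem \ref{cert} applies to $\mathbf v+\mathbf v'$. \qed

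\subsection{Proof of Proposition \ref{large}}
Take $m=\lceil(s+N^{1/6})L^5\rceil$, and let $\mu$ be the normalized product measure. The functions $\varphi_j=\sqrt{(\pi/2)\sin\theta}\,\psi_j$ are orthonormal for $\mu$ and bounded by $CK$. The sum $\sum_{t\in S}|\varphi_t|^2$ is an odd trigonometric polynomial in $\theta$ of degree less than $2B$, with expectation at most $\pi s/2$. Chernoff's bound is valid for sampling without replacement. Apply it on a grid of $CB$ elevations, and use Bernstein's inequality for polynomials between them. W.h.p.\ the sum is everywhere at most $D=C(s+K^2L)\le CmL^{-4}$.

For $F=\sum_t\epsilon_t\varphi_t$, Khintchine's inequality gives $\|F\|_p=O_P(\sqrt{DL})$. The first bound of Lemma \ref{golf}, with $\rho=1$, is then $O_P(L^{-1/2})$. Theorem \ref{cert} applies. \qed

\subsection{Proof of Theorem \ref{pairs}}
Take $m=\lceil sL^5\rceil$. Again write $x=\tanh\tau$, so that $\tan(\theta/2)=e^{-\tau}$. The operators
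\[
U_hf(x)=\frac{\cosh\tau}{\cosh(\tau+h)}\,f(\tanh(\tau+h))
\]
form a unitary group with generator $\mathcal D=(1-x^2)\partial_x-x$, and $\|U_hf\|_\infty\le e^{|h|}\|f\|_\infty$. Put
\[
\varphi_j=(U_{1/(2B)}-U_{-1/(2B)})\psi_j .
\]
The row $(\varphi_j(\xi_i))_j$ is a linear combination of the two rows of $\mathbf A$ that belong to the $i$th pair. It therefore suffices to verify Theorem \ref{cert} for these rows. By Lemma \ref{bounds}(c) and \eqref{rmom},
\begin{equation}\label{bdd}
\|\varphi_j\|_\infty\le CB^{-1}\|\mathcal D\psi_j\|_\infty\le C(l+1)\sqrt{r_j}/B\le C.
\end{equation}

The commutator of the operator in \eqref{ode} with multiplication by $x$ is $2\mathcal D$. Hence \eqref{rec} gives
\[
\mathcal Dy_l=lc_ly_{l-1}-(l+1)c_{l+1}y_{l+1}.
\]
Since $s=o(B)$, w.h.p.\ the frequencies in $S$ are distinct and every $t\in S$ has $l-\max\{|k|,|n|\}\ge\sqrt{B/s}\to\infty$. Put $\gamma_t=l_tr_t/(2B)\le1/2$. Then $lc_l=(1+o(1))B\gamma_t$ for $|l-l_t|\le4$, uniformly in $t$.

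We have $\ip{\varphi_t}{\varphi_j}=\ip{(2-U_{1/B}-U_{-1/B})\psi_t}{\psi_j}$. Taylor's formula gives
\[
\big|\ip{\varphi_t}{\varphi_j}+B^{-2}\ip{\mathcal D^2\psi_t}{\psi_j}\big|\le\frac{\|\mathcal D^4\psi_t\|_2}{12B^4}\le\Big(\frac43+o(1)\Big)\gamma_t^4\le\Big(\frac13+o(1)\Big)\gamma_t^2 .
\]
The quantity $-B^{-2}\ip{\mathcal D^2\psi_t}{\psi_j}$ is $(2+o(1))\gamma_t^2$ for $j=t$. Otherwise its modulus is at most $(1+o(1))\gamma_t^2$. Therefore
\[
\|\varphi_t\|_2^2\ge\Big(\frac53-o(1)\Big)\gamma_t^2,\qquad|\ip{\varphi_t}{\varphi_j}|\le\Big(\frac45+o(1)\Big)\|\varphi_t\|_2^2\quad(j\ne t).
\]

Let $F=\sum_t\epsilon_t\varphi_t/\|\varphi_t\|_2^2$. Each $j$ shares its frequency with at most one $t\in S$. So $\ip F{\varphi_t}=\epsilon_t$ on $S$, $|\ip F{\varphi_j}|\le4/5+o(1)$ off $S$, and $|\varphi_j^\perp|\le C$. By \eqref{bdd} and \eqref{rmom}, we may take
\[
D=C\sum_tr_t^{-1}=O_P(s),\qquad\text{and we have}\qquad\|F\|_2^2\le C\sum_t\frac{B^2}{(l_t+1)^2r_t^2}=O_P(sL^2).
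\]
Apply Lemma \ref{golf} with $\mu$ the Haar measure and $\rho=1$. Its second bound is $O_P(L^{-1/2})$, so Theorem \ref{cert} applies. \qed

\subsection{Proof of Proposition \ref{values}}
Everything follows from \eqref{easy} and beta integrals, except the lower bound for the tangent measure. For that measure put $Y=W^{2/3}$. Then $Y\ge0.747$, $\E[YP_2]=-\E Y/16$, and
\[
\E Y=\tfrac12\big(\tfrac{\sqrt3}\pi\big)^{2/3}\mathrm B\big(\tfrac7{18},\tfrac{17}{18}\big)=0.8899\ldots,\qquad
\E Y^2=\tfrac12\big(\tfrac{\sqrt3}\pi\big)^{4/3}\mathrm B\big(\tfrac5{18},\tfrac89\big)=0.8518\ldots
\]
So $\Var Y\le0.0601$, and the component of $Y$ along $P_2$ has squared norm at most $0.0155$. By \eqref{leg}, $T$ divides the squared norm of the component of degree $\nu$ by $2\nu+1$. Since $Y$ is even,
\[
\Var(TY)\le\frac{0.0155}5+\frac{0.0601-0.0155}9<0.0081 .
\]
The function $\Psi(y)=1/(8.2y^3-1)$ has negative third derivative on $[0.747,\infty)$. It therefore lies below the quadratic that meets it at $0.747$ and is tangent to it at $0.89$. That quadratic has value below $0.2092$ and slope $-0.85\ldots$ at $0.89$, and its leading coefficient is below $4.1$. Hence $\E\Psi(TY)<1/4$. With $\Theta=(TY)^{-3}$, this says
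\begin{equation}\label{Theta}
\E\frac1{8.2-\Theta}=\frac{1+\E\Psi(TY)}{8.2}\le\frac1{6.56}.
\end{equation}

Now let $u>0$ be continuous with $\E u=1$, and put $I=\E[W\sigma_u]$. This functional is convex and invariant under $a\mapsto-a$. So we may assume that $u$ is even in $a$, and then $\sigma_u$ is even. Put $q=W/\sigma_u$, $h=\sqrt{W\sigma_u}$ and $g=Th$. Then $\E[u^2Tq]=\E h^2=I$. Since $Y=q^{1/3}h^{2/3}$, H\"older's inequality gives $1/Tq\le\Theta g^2$. By Cauchy--Schwarz,
\[
1=(\E u)^2\le I\,\E[1/Tq]\le I\,\E[\Theta g^2].
\]
Cauchy--Schwarz and \eqref{Theta} also give $6.56(\E g)^2\le\E[(8.2-\Theta)g^2]$. Since $h$ is even, $5\Var g\le\Var h$. Therefore
\[
\E[\Theta g^2]\le1.64\big((\E g)^2+5\Var g\big)\le1.64\,I .
\]
Thus $I\ge1.64^{-1/2}>0.780$. \qed

\end{document}
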